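# Error bounds for conic linear complementarity problems with unique solution: a polyhedrality dichotomy

Claude

*Autonomous unpublished manuscript*

On the nonnegative orthant, a generalized linear complementarity problem with a unique solution for all right-hand sides has a Lipschitz error bound, whose factor is independent of the right-hand sides and at most exponential in the data bitlength. This paper asks on which cones these facts survive. We show that a proper cone is polyhedral if and only if unique solvability on it always implies such a uniform error bound. We then consider the product of $n$ copies of any fixed nonpolyhedral proper cone defined by polynomial inequalities with integer coefficients. There, the factor can be finite and yet doubly exponential in $n$ for monotone data of polynomial bitlength, and this is the worst possible order. Moreover, deciding unique solvability is complete for the universal theory of the reals. On products of Lorentz cones and on the semidefinite cone, this completeness already holds for monotone data. On products of $n$ exponential cones, a finite factor can exceed a tower of $n$ exponentials.

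**Keywords:** Complexity, conic linear complementarity problem, data bitlength, error bound, existential theory of the reals, exponential cone, globally unique solvability, Lorentz cone, polyhedral cone.

**AMS MSC 2020:** 14P10, 52A20, 68Q17, 90C31, 90C33, 90C60.

# 1 Introduction

An error bound turns a small residual into a guarantee on the distance to the solution. To serve in a complexity analysis, its factor must be controlled by the size of the data. Dussault and Gilbert [6; 2021] obtained such a control for the linear complementarity problem (LCP) on the nonnegative orthant. This paper investigates on which cones the same can be done.

Let $K\subseteq\mathbb R^m$ be a *proper cone*: closed, convex, containing no line and with nonempty interior. Set $\mathcal K:=K^n$ and $N:=mn$. The *generalized conic LCP* consists in finding $x\in\mathbb R^N$ such that

$$\mathcal K\ni(Ax+a)\perp(Bx+b)\in\mathcal K^*, \tag{1.1}$$

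where $A,B\in\mathbb R^{N\times N}$, $a,b\in\mathbb R^N$ and $\mathcal K^*$ is the dual cone. We call the pair $(A,B)$ *well posed* if (1.1) has a unique solution for all $a$ and $b$. When $A=I$, this is known as *globally unique solvability*. The pair is *monotone* if $(Ay)^{\mathsf T}(By)\geqslant0$ for all $y$.

The *natural residual* is

$$r(x):=\varphi(Ax+a,Bx+b),\qquad\text{where}\quad\varphi(u,v):=u-\Pi_{\mathcal K}(u-v) \tag{1.2}$$

and $\Pi$ denotes the Euclidean projection. The *error bound factor* $\beta\in(0,+\infty]$ of $(A,B)$ is the smallest constant such that

$$\|x-\bar x\|\leqslant\beta\,\|r(x)\| \tag{1.3}$$

for all $a$, $b$, $x$ and all solutions $\bar x$ to (1.1). It is $+\infty$ if there is no such constant. For rational matrices, $\mathfrak L$ denotes the bitlength of $(A,B)$.

For $K=\mathbb R_+$, three facts are known.

- **(F1)** A well-posed pair has a finite factor. Chen and Xiang [4] bound it by the maximum of $\|((I-D)A+DB)^{-1}\|$ over the diagonal matrices $0\leqslant D\leqslant I$ (see [6] for $A\ne I$).
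- **(F2)** A finite factor is at most exponential in $\mathfrak L$. This is deduced in [6] from the attainment of that maximum, for the $\ell_\infty$ norm, at a matrix $D$ with entries in $\{0,1\}$. See also [21].
- **(F3)** Well-posedness is in co-NP, since it amounts to a condition on principal minors. It is in fact co-NP-complete [5].

Robinson's theorem [16] gives a determinantal test of well-posedness on any polyhedral cone. Much less is known on other cones. Unique solvability has been studied by Gowda and Song [8] on the semidefinite cone and characterized by Yang and Yuan [20] on a single Lorentz cone. Its local counterpart is analyzed in [14]. Lipschitz estimates hold under stronger assumptions, such as strong monotonicity [7] or Cartesian and uniform P-properties [3, 9], and can fail on the semidefinite cone despite uniqueness [1]. To our knowledge, neither the worst size of a finite $\beta$ nor the exact complexity of well-posedness had been determined for products of a nonpolyhedral cone.

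We show that each of the three facts characterizes polyhedrality (theorem 3.1). For (F1), this holds among all proper cones. For (F2) and (F3), it holds among the proper cones that are *$\mathbb Q$-semialgebraic*, that is, defined by Boolean combinations of polynomial inequalities with integer coefficients. For any such cone that is not polyhedral, there are monotone pairs of bitlength polynomial in $n$ with

$$2^{2^{\Omega(n)}}\leqslant\beta<+\infty, \tag{1.4}$$

and well-posedness is $\forall\mathbb R$-complete. Here $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals, and $\forall\mathbb R$ is the class of their complements. Hence (F3) fails unless $\mathrm{NP}=\exists\mathbb R$.

Doubly exponential numbers are familiar in conic optimization from Khachiyan's repeated squaring example (see [15]), whose mechanism we use. It is also known that curved constraints often lead to $\exists\mathbb R$-hardness [12]. Two further difficulties arise here. The constructed problem must have a unique solution for *every* right-hand side, and the construction must use rational data on a cone whose equation is arbitrary. We overcome them by letting orthogonality perform the multiplications, so that the equation of the cone is never needed.

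Section 2 gathers the geometric and algebraic tools. Section 3 states and proves the main theorem. Section 4 gives sharper results for the Lorentz, semidefinite and exponential cones, and ends with complexity issues.

### Notation

Norms are Euclidean unless otherwise indicated. For a closed convex cone $C$, we set

$$\Gamma(C):=\{(u,v)\in C\times C^*:u^{\mathsf T}v=0\},\qquad\Delta(C):=\Gamma(C)-\Gamma(C),$$

and denote by $\bar\Delta(C)$ the closure of $\Delta(C)$. The last two sets are stable under multiplication by any real number. The argument is omitted when $C=\mathcal K$.

A pair $(u,v)\in\mathbb R^N\times\mathbb R^N$ is viewed as a list of $n$ *blocks* in $\mathbb R^m\times\mathbb R^m$. It is in $\Delta$ (resp. $\bar\Delta$) if and only if all its blocks are in $\Delta(K)$ (resp. $\bar\Delta(K)$). For a face $F$ of $K$, we set $F^\triangle:=K^*\cap F^\perp$.

# 2 Background

This section presents two tools. The first describes some elements of $\Delta(K)$ and of its closure. The second concerns polynomial systems. We use throughout Moreau's decomposition: $(u,v)\in\Gamma(C)$ if and only if $u=\Pi_C(u-v)$.

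## 2.1 Secants of the complementarity set

**Lemma 2.1 (secants)** *Let $K$ be a proper cone.*

1) *One has $u^{\mathsf T}v\leqslant0$ on $\bar\Delta(K)$. If $(u,v)\in\Delta(K)$ and $u^{\mathsf T}v=0$, then $u\in\operatorname{span}F$ and $v\in\operatorname{span}F^\triangle$ for some face $F$.*

2) *Let $u$ generate an exposed ray of $K$. If $u^{\mathsf T}v<0$, then $(u,v)\in\Delta(K)$. If $u^{\mathsf T}v=0$, then $(u,v)\in\bar\Delta(K)$.*

3) *For any face $F$, one has $\operatorname{span}F\times F^\perp\subseteq\bar\Delta(K)$.*

PROOF. 1) If $(u,v)=(p,q)-(p',q')$ with both pairs in $\Gamma(K)$, then $u^{\mathsf T}v=-p^{\mathsf T}q'-p'^{\mathsf T}q\leqslant0$. In case of equality, the face $F:=K\cap(q+q')^\perp$ contains $p$ and $p'$, while $q,q'\in F^\triangle$.

2) Take $q\in K^*$ with $K\cap q^\perp=\mathbb R_+u$, and suppose that $u^{\mathsf T}v<0$. On the unit vectors of $K$, the linear form $-v$ is positive in a neighborhood of $u/\|u\|$, and $q$ is bounded away from zero outside that neighborhood. Hence $\tau q-v\in K^*$ for large $\tau$, and

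$$(u,v)=(u,\tau q)-(0,\tau q-v)\in\Delta(K).$$

If $u^{\mathsf T}v=0$, apply this to $v-\varepsilon u$ and let $\varepsilon\downarrow0$.

3) Let $C$ be a closed convex cone, $q_0\in C^*$ and $C':=C\cap q_0^\perp$. We claim that $\Delta(C')\subseteq\bar\Delta(C)$.

Given $(p,q)\in\Gamma(C')$, set $z:=p-q$, $p_\tau:=\Pi_C(z-\tau q_0)$ and $q_\tau:=p_\tau-z+\tau q_0$. Then $(p_\tau,q_\tau)\in\Gamma(C)$ and

$$\tfrac12\|p_\tau-z\|^2+\tau q_0^{\mathsf T}p_\tau\leqslant\tfrac12\|p-z\|^2 .$$

As $\tau\to\infty$, $p_\tau$ is bounded, and its cluster points lie in $C'$ and are no farther from $z$ than $p=\Pi_{C'}(z)$. Thus $(p_\tau,q_\tau-\tau q_0)\to(p,q)$. The term $\tau q_0$ cancels in the difference of two such pairs, which proves the claim.

Any face $F$ is reached from $K$ by a finite chain of faces, each exposed in the previous one. Therefore $\operatorname{span}F\times F^\perp\subseteq\Delta(F)\subseteq\bar\Delta(K)$. □

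We say that $K$ is *curved* if the set of unit vectors generating its exposed rays contains a nonconstant continuous path.

## 2.2 Polynomial systems

The next lemma follows from effective quantifier elimination [2; theorem 14.16] and Cauchy's bound on the roots of an integer polynomial.

**Lemma 2.2 (size of a positive infimum)** *Let $S\subseteq\mathbb R$ be defined by an existential formula with $k$ quantified variables, whose polynomials have bounded degree and integer coefficients of bitlength at most $\tau$. If $\inf S>0$, then $\inf S\geqslant2^{-\tau2^{O(k)}}$.*

A *product system* in $z\in\mathbb R^k$ consists of rational affine equations and of at least one *product equation* $z_l=z_iz_j$. It is *bounded* if all its real solutions lie in $[-1,1]^k$.

**Lemma 2.3 (hardness of product systems)** *Deciding whether a bounded product system has a real solution is $\exists\mathbb R$-hard, even if all its product equations have the form $z_l=z_i^2$.*

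PROOF. It is $\exists\mathbb R$-hard to decide whether rational quadratic polynomials have a common zero in the unit ball [18]. Add a variable $z_0$ and the equation $\sum_{i\geqslant0}z_i^2=1$. Replace each monomial $z_iz_j$ by $(\frac{z_i+z_j}2)^2-(\frac{z_i-z_j}2)^2$, and introduce a variable for each half-sum, half-difference and square. □

# 3 Error bounds and polyhedrality

This section proves the following result. In points 2 and 3, the cone $K$ is fixed, the pairs are rational, $n$ is part of the input, and the constants $c,C>0$ depend only on $K$.

**Theorem 3.1 (polyhedrality dichotomy)** *Let $K$ be a proper cone.*

1) *If $K$ is polyhedral, every well-posed pair has $\beta<+\infty$. Otherwise, there is a real monotone well-posed pair with $n=1$ and $\beta=+\infty$.*

2) *Suppose that $K$ is curved.*
   - (a) *For all large $n$, one can compute in time polynomial in $n$ a monotone well-posed pair with $2^{2^{cn}}\leqslant\beta<+\infty$.*
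   - (b) *Deciding whether $\beta<+\infty$ is $\forall\mathbb R$-hard, even for monotone pairs.*
   - (c) *Deciding whether a pair is well posed is $\forall\mathbb R$-hard.*

3) *Suppose that $K$ is $\mathbb Q$-semialgebraic. Then both decision problems are in $\forall\mathbb R$, and a finite $\beta$ is at most $2^{\mathfrak L2^{Cn}}$. If $K$ is not polyhedral, it is curved. If $K$ is polyhedral, both problems are in co-NP and a finite $\beta$ is at most $2^{C\mathfrak L}$.*

After some preparation, we prove point 3 in section 3.2, point 1 in section 3.3 and point 2 in section 3.4.

## 3.1 On the generalized conic LCP

Uniqueness is governed by $\Delta$ and the error bound by its closure. The second statement is in the spirit of Kummer's inverse function theorem [10].

**Proposition 3.2 (well-posedness and error bound factor)**

1) *The pair $(A,B)$ is well posed if and only if no $y\ne0$ satisfies $(Ay,By)\in\Delta$.*

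2) *With $\mu:=\min_{\|y\|=1}\operatorname{dist}((Ay,By),\bar\Delta)$, one has*

$$\mu/\sqrt2\leqslant1/\beta\leqslant\sqrt2\,\mu. \tag{3.1}$$

*In particular, $\beta<+\infty$ if and only if no $y\ne0$ satisfies $(Ay,By)\in\bar\Delta$, and the pair is then well posed.*

PROOF. The map $\varphi$ vanishes on $\Gamma$ and is nonexpansive in each argument. With $\rho:=\varphi(u,v)$, one has $(u-\rho,v-\rho)\in\Gamma$. Hence

$$\operatorname{dist}((u,v),\Gamma)/\sqrt2\leqslant\|\varphi(u,v)\|\leqslant\sqrt2\operatorname{dist}((u,v),\Gamma). \tag{3.2}$$

1) If $(Ay,By)=\gamma-\gamma'$ with $\gamma,\gamma'\in\Gamma$, then both $0$ and $y$ solve (1.1) for $(a,b)=\gamma'$.

Conversely, suppose that there is no such $y\ne0$. The equality $r(x)=r(x')$ implies $(A(x-x'),B(x-x'))\in\Delta$, so $r$ is injective. The continuous map $x\mapsto\varphi(Ax,Bx)$ is positively homogeneous, vanishes only at $0$ and differs from $r$ by a bounded function. Hence $r$ is proper and its range is closed. The range is also open by invariance of domain, so $r$ is bijective.

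2) As $(a,b)$ and the solution $\bar x$ vary, $\gamma:=(A\bar x+a,B\bar x+b)$ ranges over $\Gamma$. Thus

$$1/\beta=\inf_{y\ne0}\ \inf_{\gamma\in\Gamma}\ \|\varphi((Ay,By)+\gamma)\|/\|y\| .$$

Conclude by (3.2) and the identity $\inf_{\gamma\in\Gamma}\operatorname{dist}(w+\gamma,\Gamma)=\operatorname{dist}(w,\Delta)$. □

A subspace $W\subseteq\mathbb R^N\times\mathbb R^N$ is *isotropic* if $u^{\mathsf T}v=0$ for all $(u,v)\in W$. The next lemma, based on Minty's parametrization [13], associates an LCP with any such subspace.

**Lemma 3.3 (monotone completion)** *Let $W$ be isotropic and $H:=\{u+v:(u,v)\in W\}$. There is a monotone pair $(A,B)$, computable in polynomial time if $W$ is rational, such that, for $y=u+v+y'$ with $(u,v)\in W$ and $y'\perp H$,*

$$Ay=u+\tfrac12y',\qquad By=v+\tfrac12y',\qquad(Ay)^{\mathsf T}(By)=\tfrac14\|y'\|^2. \tag{3.3}$$

*It is well posed if and only if $W\cap\Delta=\{0\}$. It has $\beta<+\infty$ if and only if $W\cap\bar\Delta=\{0\}$, and then*

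$$\forall\,w\in W:\quad\|w\|\leqslant\sqrt2\,\beta\operatorname{dist}(w,\bar\Delta). \tag{3.4}$$

PROOF. On $W$, one has $\|u+v\|=\|(u,v)\|$. Hence $u+v\mapsto u-v$ is a well-defined linear map on $H$. Let $Q$ be its extension by zero on $H^\perp$, and set $A:=(I+Q)/2$ and $B:=(I-Q)/2$. This gives (3.3).

If $(Ay,By)\in\bar\Delta$, then $y'=0$ by point 1 of lemma 2.1, so that $(Ay,By)\in W$. Proposition 3.2 yields the remaining claims. □

## 3.2 Upper estimates

PROOF OF POINT 3 OF THEOREM 3.1. By the Tarski–Seidenberg theorem, $\Delta(K)$ and $\bar\Delta(K)$ are fixed $\mathbb Q$-semialgebraic sets. Proposition 3.2 therefore expresses ill-posedness and the condition $\beta=+\infty$ by existential sentences of polynomial size. Moreover, $\mu^2$ is the infimum of a set as in lemma 2.2, with $k=O(n)$ and $\tau=O(\mathfrak L)$. The bound $2^{\mathfrak L2^{Cn}}$ follows from (3.1).

If $K$ is not polyhedral, it has infinitely many exposed rays, since it is their closed convex hull [17; § 18]. Their unit generators form a semialgebraic set, which has finitely many path components. Hence $K$ is curved.

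Suppose now that $K$ is polyhedral. Its extreme rays have generators in a fixed real number field. Since $\Gamma(K)=\bigcup_FF\times F^\triangle$, the set $\Delta(K)$ is a finite union of polyhedral cones, whose inequalities can be written with algebraic integers of that field. Up to a factor $\sqrt{2N}$, the number $\mu$ is the smallest value of the linear programs

$$\min\{s:\ y_j=1,\ (u,v)\in P,\ \|(Ay-u,By-v)\|_\infty\leqslant s\},$$

where $1\leqslant j\leqslant N$ and $P$ is a product of $n$ of these cones.

Clear the denominators constraint by constraint. Each row of $A$ or $B$ occurs twice and there are $O(N)$ other constraints. By Hadamard's inequality, every minor of the data is an algebraic integer whose conjugates have modulus at most $2^{O(\mathfrak L)}$. A nonzero minor then has modulus at least $2^{-O(\mathfrak L)}$, because the product of its conjugates is a nonzero integer.

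By Cramer's rule, each program has a solution whose components are ratios of such minors. Hence $\mu=0$ or $\mu\geqslant2^{-O(\mathfrak L)}$. In the first case, that solution is a certificate of polynomial size, which can be checked by arithmetic in the fixed field. □

## 3.3 Uniqueness without an error bound

The proof of point 1 rests on the following criterion.

**Lemma 3.4 (polyhedrality criterion)** *Let $K$ be a proper cone such that*

- (i) *$\operatorname{span}F^\triangle=F^\perp$ for every face $F$.*

*Then $K$ has at most countably many faces. It is polyhedral if, in addition,*

- (ii) *every limit of spans of faces is the span of a face.*

PROOF. By (i), the set $\operatorname{ri}F-\operatorname{ri}F^\triangle$ is open and nonempty. The projection $\Pi_K$ maps it into $\operatorname{ri}F$, so these sets are pairwise disjoint. This proves countability.

For the second claim, we use induction on $m$, the case $m\leqslant2$ being clear. A face $F$, viewed as a proper cone in its span, inherits (i) by orthogonal projection. It also inherits (ii), since a face of $K$ whose span lies in $\operatorname{span}F$ is contained in $F$. Hence all the faces other than $K$ are polyhedral.

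Call *facet* a face of dimension $m-1$. The faces of lower dimension have a union of zero $(m-1)$-dimensional measure, so the union of the facets is dense in $\partial K$. If there are finitely many facets, they cover $\partial K$ and $K$ is polyhedral.

Otherwise, there are distinct facets $F_k$ whose unit normals $q_k\in K^*$ converge to some $q$. By (ii), $q^\perp$ is the span of a facet $F$. Let $G_1,\dots,G_s$ be the facets of the polyhedral cone $F$. By (i), there are vectors $g_j\in G_j^\triangle$ that do not vanish on $F$. Then $F=\{p\in q^\perp:g_j^{\mathsf T}p\geqslant0\text{ for all }j\}$, and Farkas' lemma gives

$$q_k=\lambda_kq+\sum_j\lambda_{kj}g_j,\qquad\lambda_{kj}\geqslant0.$$

Evaluating at a point of $\operatorname{ri}F$ shows that $\lambda_{kj}\to0$, hence $\lambda_k\to1$. For large $k$, all the terms on the right are nonnegative on $F_k$ and their sum vanishes there. Thus $F_k\subseteq K\cap q^\perp=F$, which contradicts the distinctness of the $F_k$. □

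PROOF OF POINT 1 OF THEOREM 3.1. If $K$ is polyhedral, $\Delta$ is a finite union of polyhedral cones. It is therefore closed, and proposition 3.2 applies.

If $K$ is not polyhedral, it suffices to find $(u,v)\in\bar\Delta(K)\setminus\Delta(K)$ with $u^{\mathsf T}v=0$, and to apply lemma 3.3 to $W=\mathbb R(u,v)$. Suppose that there is no such pair. We get a contradiction by checking the assumptions of lemma 3.4.

[(i)] Let $F$ be a face, $u\in\operatorname{ri}F$ and $v\in F^\perp$. By point 3 of lemma 2.1, $(u,v)$ is in $\bar\Delta(K)$, hence in $\Delta(K)$. By point 1 of that lemma, $u\in\operatorname{span}G$ and $v\in\operatorname{span}G^\triangle$ for some face $G$. Since $K\cap\operatorname{span}G=G$, we get $u\in G$ and so $F\subseteq G$. Therefore $v\in\operatorname{span}F^\triangle$.

[(ii)] Let $L$ be a limit of spans of faces. Then $L\times L^\perp$ lies in $\bar\Delta(K)$, hence in $\Delta(K)$. It is thus covered by the countably many subspaces $\operatorname{span}F\times F^\perp$. It must be contained in one of them, and then $L=\operatorname{span}F$. □

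## 3.4 Lower estimates on a curved cone

We start by fixing some objects that depend only on the curved cone $K$. Let $e$ be a rational vector in the interior of $K^*$. There is a compact connected set $E$, with more than one point, made of generators $c$ of exposed rays normalized by $e^{\mathsf T}c=1$. Let $R\geqslant1$ be an integer bounding $\|c\|_\infty$ and $\|c\|^{-2}$ on $E$.

Some coordinate is nonconstant on $E$, and some coordinate is nonconstant on its image by $c\mapsto c/\|c\|^2$. By connectedness, there are rational vectors $f$, $h$ and a rational number $h_0$ such that

$$[-1,1]\subseteq\{f^{\mathsf T}c:c\in E\},\qquad[-R,R]\subseteq\{h^{\mathsf T}c/\|c\|^2+h_0:c\in E\}. \tag{3.5}$$

Given a product system in $z\in\mathbb R^k$, homogenize its affine equations with a variable $t$. Then introduce the following variables, linear equations and pairs of vectors. We call these pairs *gates*.

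- For each equation $z_l=z_iz_j$: a variable $c\in\mathbb R^m$, the equations $e^{\mathsf T}c=t$ and $f^{\mathsf T}c=z_i$, and the *product gate* $(c,\ z_le-z_jf)$.
- For each component $s$ of $z$ or of one of the vectors $c$: a variable $d\in\mathbb R^m$, the equation $s=h^{\mathsf T}d+h_0t$, and the *bounding gate* $(d,\ d-te)$.

Let $\Xi$ be the space of the vectors $\xi$, gathering all the variables, that satisfy all the linear equations. Number the gates $(u_i,v_i)$, $1\leqslant i\leqslant g$. They are rational linear functions of $\xi$. Set $\pi_i:=u_i^{\mathsf T}v_i$. This number is $tz_l-z_iz_j$ for the gate of an equation $z_l=z_iz_j$, and $\|d\|^2-te^{\mathsf T}d$ for a bounding gate.

**Lemma 3.5 (encoding)** *There is an integer $C_0\geqslant1$, depending only on $K$, for which the following holds.*

1) *If $\xi\in\Xi$, $\eta\geqslant0$ and $|\pi_i|\leqslant\eta^2$ for all $i$, then $\|\xi\|_\infty\leqslant C_0(|t|+\eta)$.*

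2) *Any $z\in[-1,1]^k$ satisfying the affine equations extends to some $\xi\in\Xi$ with $t=1$, such that every $u_i$ generates an exposed ray, $0<e^{\mathsf T}u_i\leqslant R$, and $\pi_i=0$ for the bounding gates.*

PROOF. 1) A bounding gate gives $\|d\|\leqslant\|e\||t|+\eta$. Every component of $z$ and of the vectors $c$ has the form $h^{\mathsf T}d+h_0t$.

2) Choose the variables $c$ in $E$ by the first inclusion in (3.5). By the second one, choose each $d$ of the form $c'/\|c'\|^2$ with $c'\in E$. Then $\|d\|^2=e^{\mathsf T}d=\|c'\|^{-2}$. □

PROOF OF POINTS 2(a) AND 2(b) OF THEOREM 3.1. Let $W$ be the set of the lists of $2g$ blocks

$$(u_i,v_i),\quad(u_i,-v_i)\qquad(1\leqslant i\leqslant g), \tag{3.6}$$

obtained for $\xi\in\Xi$. This subspace is isotropic. Let $(A,B)$ be its monotone completion.

If a nonzero element of $W$ is in $\bar\Delta$, then all the $\pi_i$ vanish, by point 1 of lemma 2.1. Lemma 3.5 gives $t\ne0$, and $z/t$ solves the product system. Conversely, a solution in $[-1,1]^k$ gives a nonzero element of $W\cap\bar\Delta$, by point 2 of lemmas 3.5 and 2.1. For a bounded system, $\beta$ is thus finite if and only if there is no solution. Lemma 2.3 yields (b).

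For (a), take the system

$$z_1=\tfrac12,\qquad z_{j+1}=z_j^2\quad(1\leqslant j\leqslant\ell),\qquad z_{\ell+1}=0.$$

It has no solution, so $\beta<+\infty$. The values $z_j=2^{-2^{j-1}}$ for $j\leqslant\ell$ and $z_{\ell+1}=0$ violate only one product equation, by $2^{-2^\ell}$. Let $w\in W$ be the list given by lemma 3.5 for these values.

In the violated gate, replacing $v_i$ by $v_i-\pi_ie$ restores orthogonality. Hence $\operatorname{dist}(w,\bar\Delta)\leqslant\sqrt2\,\|e\|\,2^{-2^\ell}$. Since $\|w\|\geqslant1/\|e\|$, (3.4) gives

$$\beta\geqslant2^{2^\ell}/(2\|e\|^2).$$

There are $O(\ell)$ blocks. Appending zero blocks to $W$ gives every large value of $n$. □

This construction does not prove (c), because a solution to the product system provides a point of $\bar\Delta$, which need not be in $\Delta$. To enter $\Delta$, we make all the scalar products slightly negative. The resulting tolerance must be doubly exponentially small, so it cannot be written in the data. As in [19], it is produced by repeated squaring. Here, however, the squarings are themselves subject to that tolerance.

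PROOF OF POINT 2(c) OF THEOREM 3.1. Let $\Sigma$ be a bounded product system. By compactness and lemma 2.2, one can compute an integer $\ell$, polynomial in the size of $\Sigma$, with the following property.

> $(\ast)$ If some $z$ with $\|z\|_\infty\leqslant2C_0$ satisfies the affine equations of $\Sigma$, and its product equations up to $2^{-2^{\ell-1}}$, then $\Sigma$ has a solution.

1) *Construction.* Enlarge $\Sigma$ with a variable $\delta$ that occurs in no equation, and with the chain

$$\omega_1=\tfrac14,\qquad\omega_{j+1}=\omega_j^2\quad(1\leqslant j\leqslant\ell).$$

Encode the enlarged system as above. Set $\varepsilon:=\omega_\ell$, and let $c_*$ be the vector variable of the last equation of the chain, so that $e^{\mathsf T}c_*=t$ and $f^{\mathsf T}c_*=\varepsilon$. Set $\sigma:=\sum_ie^{\mathsf T}u_i$ and $G:=gR$, and fix a rational $c_0\in K$ with $e^{\mathsf T}c_0=1$. Let $W$ be the set of the lists of $2g+2$ blocks

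$$(u_i,\ \pm v_i-\delta e)\quad(1\leqslant i\leqslant g),\qquad((Gt-\sigma)c_0,\ -2\delta e),\qquad(c_*,\ 2G\delta e). \tag{3.7}$$

The scalar products add up to $-2\delta\sigma-2\delta(Gt-\sigma)+2G\delta t=0$, so $W$ is isotropic. Let $(A,B_0)$ be its monotone completion. Let $\hat f\in\mathbb R^N$ be equal to $f$ in the last block and zero elsewhere, and set

$$B:=B_0-\kappa\hat f\hat f^{\mathsf T}A.$$

The rational number $\kappa\in(0,1]$ depends only on $K$ and is chosen below. When $y'=0$ in (3.3), $(Ay,By)$ is the list (3.7) with its last block replaced by $(c_*,\,2G\delta e-\kappa\varepsilon f)$.

2) *If $\Sigma$ has a solution, then $(A,B)$ is not well posed.* Complete that solution with the exact chain, for which $\varepsilon>0$, and with $\delta:=\kappa\varepsilon^2/(4G)$. Extend it by lemma 3.5.

The first $2g$ blocks have the scalar products $-\delta e^{\mathsf T}u_i<0$. The modified last block has the scalar product $-\kappa\varepsilon^2/2<0$. These blocks are in $\Delta(K)$ by point 2 of lemma 2.1. The remaining block is $((G-\sigma)c_0,0)-(0,2\delta e)$, which is in $\Delta(K)$ because $\sigma\leqslant G$. Proposition 3.2 applies.

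3) *If $(Ay,By)\in\bar\Delta$ for some $y\ne0$, then $\Sigma$ has a solution.* Decompose $y$ as in lemma 3.3, and let $\xi\in\Xi$ represent its part in $W$. Set $s:=\hat f^{\mathsf T}Ay=\varepsilon+\hat f^{\mathsf T}y'/2$.

The scalar products of the blocks of $(Ay,By)$ are nonpositive and add up to $\|y'\|^2/4-\kappa s^2$. Hence $\|y'\|\leqslant2\sqrt\kappa\,|s|$. Requiring $\sqrt\kappa\,\|f\|\leqslant1/2$, we get

$$|s|\leqslant2|\varepsilon|\qquad\text{and}\qquad\|y'\|\leqslant4\sqrt\kappa\,|\varepsilon|,$$

and every block has its scalar product in $[-4\kappa\varepsilon^2,0]$.

By (3.3), the scalar products of the two blocks of gate $i$ differ from $\pm\pi_i-\delta e^{\mathsf T}u_i$ by $O(\|y'\|\,\|\xi\|_\infty+\|y'\|^2)$, with a constant depending only on $K$. Subtracting them and using $|\varepsilon|\leqslant\|\xi\|_\infty$, we obtain

$$|\pi_i|\leqslant C_1\sqrt\kappa\,|\varepsilon|\,\|\xi\|_\infty, \tag{3.8}$$

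where $C_1$ depends only on $K$. We also require $C_0^2C_1\sqrt\kappa\leqslant1/16$.

Lemma 3.5 now gives $\|\xi\|_\infty\leqslant C_0|t|+\|\xi\|_\infty/4$, hence $\|\xi\|_\infty\leqslant2C_0|t|$. If $t$ vanished, so would $\xi$, $y'$ and $y$. We can therefore scale $y$ so that $t=1$. By (3.8), all the product equations then hold up to

$$\nu:=|\varepsilon|/(8C_0)\leqslant1/4 .$$

In particular, $|\omega_{j+1}|\leqslant\omega_j^2+\nu\leqslant\max(2\omega_j^2,2\nu)$. Since $8\nu^2\leqslant2\nu$, induction gives

$$|\omega_j|\leqslant\max\big(2\nu,\ 2^{-2^{j-1}-1}\big).$$

Taking $j=\ell$ and using $2\nu\leqslant|\varepsilon|/4$, we get $\nu\leqslant|\varepsilon|\leqslant2^{-2^{\ell-1}}$. By $(\ast)$, $\Sigma$ has a solution.

Consequently, $(A,B)$ is well posed if and only if $\Sigma$ has no solution, and lemma 2.3 yields (c). □

# 4 Discussion

## 4.1 The Lorentz and semidefinite cones

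The pairs used for point 2(c) are rank-one perturbations of monotone pairs. On two classical cones, no perturbation is needed.

Let $\mathbb L:=\{u\in\mathbb R^3:u_1\geqslant\|(u_2,u_3)\|\}$ and $J:=\operatorname{Diag}(1,-1,-1)$. For $u\in\partial\mathbb L$, the pairs $(u,Ju)$, $(u,0)$ and $(0,Ju)$ are in $\Gamma(\mathbb L)$, so that

$$(u,\pm Ju)\in\Delta(\mathbb L). \tag{4.1}$$

**Proposition 4.1 (monotone pairs)** *Well-posedness of a monotone rational pair is $\forall\mathbb R$-complete on $\mathbb L^n$. The same is true on the cone $\mathbb S^p_+$ of positive semidefinite matrices, with the trace scalar product and $p$ part of the input.*

PROOF. Membership follows from proposition 3.2, writing semidefinite matrices as $ZZ^{\mathsf T}$.

For hardness, take a bounded product system with squares only, homogenized by $t$. Form the vector $u=(t+z_l,\,t-z_l,\,2z_i)$ for each equation $z_l=z_i^2$. Form also $u=(t,z_j,s_j)$ for each $j$, where $s_j$ is a new variable. Let $W$ be the isotropic subspace with the blocks $(u,\pm Ju)$.

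If all the blocks of a nonzero element of $W$ have nonpositive scalar products, then $tz_l=z_i^2$ and $t^2=z_j^2+s_j^2$. Hence $t\ne0$ and $z/t$ is a solution. Conversely, a solution gives a nonzero element of $W\cap\Delta$, by (4.1). Lemmas 3.3 and 2.3 settle the case of $\mathbb L^n$.

Next, identify $\mathbb L$ with $\mathbb S^2_+$ by

$$u\mapsto\begin{pmatrix}u_1+u_2&u_3\\u_3&u_1-u_2\end{pmatrix},$$

which doubles scalar products. View $W$ as a space of pairs of block diagonal matrices of order $p=2n$, and apply lemma 3.3 in the space of symmetric matrices. Blocks in $\Delta(\mathbb S^2_+)$ give a pair in $\Delta(\mathbb S^p_+)$. It remains to show that a block diagonal pair $(U,V)\in\Delta(\mathbb S^p_+)$ satisfies $\operatorname{tr}(U_iV_i)\leqslant0$ in each block. This holds because the eigenvalues of $UV$ are real and nonpositive, as we now check.

By simultaneous diagonalization, any pair in $\Gamma(\mathbb S^p_+)$ is the limit, as $\tau\downarrow0$, of pairs $(X_\tau,\tau X_\tau^{-1})$ with $X_\tau$ positive definite. For two such pairs,

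$$(X_\tau-X'_\tau)(\tau X_\tau^{-1}-\tau X_\tau'^{-1})=\tau(2I-T-T^{-1}),$$

where $T:=X_\tau X_\tau'^{-1}$ has positive eigenvalues. The eigenvalues of the product are thus real and nonpositive, and this passes to the limit. □

## 4.2 An example with short right-hand sides

The factor $\beta$ is uniform in $(a,b)$. One could hope for a better bound on a single instance, in terms of the bitlength of $(A,B,a,b)$. The following nonmonotone example on $\mathbb L^{3n}$ rules this out.

Take the variables $t,z_2,\dots,z_n$. Set $z_1:=t$, $z_{n+1}:=0$ and $u_k:=(t+z_{k+1},\,t,\,z_k)$. Let $(A,B)$ be the monotone completion of the subspace with the blocks $(u_k,Ju_k)$ and $(u_k,-Ju_k)$, $1\leqslant k\leqslant n$. The equation $u_k^{\mathsf T}Ju_k=0$ reads $z_k^2=z_{k+1}(2t+z_{k+1})$. By backward induction, these equations force all the variables to vanish. Hence $(A,B)$ has a finite factor.

Add unknowns $p_1,\dots,p_n\in\mathbb R^3$ subject to

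$$\mathbb L\ni p_k\perp\big(p_k-(0,2,2\zeta_k)\big)\in\mathbb L,\qquad\text{where}\quad\zeta_1:=1,\quad\zeta_{k+1}:=(p_k)_1-1.$$

Couple them with the LCP defined by $(A,B)$, in the unknown $y$, by taking $a=0$ and giving $b$ the values $0$ and $Jp_k$ in the two blocks of index $k$. The data of the whole problem has polynomial bitlength. Its factor is finite: in the homogeneous test of proposition 3.2, one finds successively $p_1=0,\dots,p_n=0$ and $y=0$.

The solution $\bar x$ is given by $y=0$ and $p_k=((1+\zeta_k^2)^{1/2},1,\zeta_k)$. Thus $0<\zeta_{k+1}\leqslant\zeta_k^2/2$, and $\zeta_{n+1}\leqslant2\cdot2^{-2^n}$.

Let $x$ have the same $p_k$, and the vector $y$ associated with $t=1$ and $z_k=\zeta_k$ for $k\leqslant n$. Then $u_k=p_k$, except for an error $\zeta_{n+1}$ in one component of $u_n$. By (3.2),

$$\|x-\bar x\|\geqslant1\qquad\text{and}\qquad\|r(x)\|\leqslant6\cdot2^{-2^n}. \tag{4.2}$$

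## 4.3 The exponential cone

The doubly exponential upper bound of theorem 3.1 can fail when the cone is not semialgebraic. Consider the exponential cone

$$\mathbb E:=\operatorname{cl}\{u\in\mathbb R^3:u_2>0,\ u_3\geqslant u_2\exp(u_1/u_2)\}.$$

Its boundary points with $u_2>0$ generate exposed rays, so it is curved.

**Lemma 4.2 (exponential gate)** *Let $u,v\in\mathbb R^3$ satisfy $u_2\ne0$ and $v=(u_2,-u_1,0)$. Then $(u,v)\in\bar\Delta(\mathbb E)$ if and only if $u_3=u_2\exp(u_1/u_2)$.*

PROOF. Note that $u^{\mathsf T}v=0$. The "if" part is point 2 of lemma 2.1, applied to $\pm(u,v)$.

Conversely, let $(u,v)$ be the limit of $(p_k,q_k)-(p_k',q_k')$, with pairs in $\Gamma(\mathbb E)$. The nonnegative numbers $p_k^{\mathsf T}q_k'$ and $p_k'^{\mathsf T}q_k$ tend to zero. The longer of $p_k$ and $p_k'$ has a norm bounded away from zero, and so has the longer of $q_k$ and $q_k'$. Normalizing these vectors and passing to a subsequence gives unit vectors $\hat p\in\mathbb E$ and $\hat q\in\mathbb E^*$ with

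$$\operatorname{span}\{u,\hat p\}\perp\operatorname{span}\{v,\hat q\}.$$

In $\mathbb R^3$, one of these spans is a line. It is not the second one: since $v_1\ne0$ and $v_3=0$, the form $v$ takes both signs on $\mathbb E$. Hence $u$ is a multiple of $\hat p$, which lies in $\partial\mathbb E$ because $\hat p\perp\hat q$. □

**Proposition 4.3 (tower growth)** *There is a monotone rational pair on $\mathbb E^n$, of bitlength polynomial in $n$, whose factor is finite and at least $\exp(\exp(\cdots\exp(1)))$, with $n$ exponentials.*

PROOF. With $z_1:=t$ and $z_{n+1}:=0$, let $W$ be the isotropic subspace with the blocks

$$\big((-t,z_k,z_{k+1}),\ (z_k,t,0)\big)\qquad(1\leqslant k\leqslant n).$$

For an element of $W\cap\bar\Delta$, lemma 4.2 shows that $z_k\ne0$ implies $z_{k+1}\ne0$. Hence this element vanishes, and the monotone completion has $\beta<+\infty$.

Now set $\zeta_1:=1$ and $\zeta_{k+1}:=\zeta_k\exp(-1/\zeta_k)$. The list $w$ with $z_k=\zeta_k$ for $k\leqslant n$ satisfies $\|w\|\geqslant\sqrt2$ and $\operatorname{dist}(w,\bar\Delta)\leqslant\zeta_{n+1}$. By (3.4), $\beta\geqslant1/\zeta_{n+1}$. Finally, $1/\zeta_{k+1}\geqslant\exp(1/\zeta_k)$. □

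## 4.4 Complexity issues

The lower bounds do not depend on the generalized form of (1.1). Since $\{0\}\times\mathbb R^N\subseteq\Delta$, a pair with a singular $A$ is not well posed. When $A$ is nonsingular, the change of variable $x\mapsto Ax+a$ leads to the standard pair $(I,BA^{-1})$. It preserves well-posedness and monotonicity, and changes $\beta$ by a factor at most $2^{O(\mathfrak L)}$.

On the orthant, the bound of [6] shows that a residual with polynomially many zero digits locates the solution accurately. By (4.2), this is false on products of Lorentz cones, even when the problem has a global Lipschitz error bound. The same example excludes any Hölder bound whose exponent is inverse polynomial and whose factor is singly exponential in the bitlength. Likewise, unless $\mathrm{NP}=\exists\mathbb R$, no curved cone admits a short, efficiently checkable certificate of ill-posedness, such as a nonpositive principal minor provides on the orthant.

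Some questions are left open. The example with short right-hand sides is given only for the Lorentz cone and is not monotone. For a general curved cone, we do not know whether well-posedness remains $\forall\mathbb R$-hard on monotone pairs. Finally, our results concern the conditioning and the recognition of well-posed problems. They do not settle the complexity of solving the LCP with a **P**-matrix.

## References

[1] R. Balaji, T. Parthasarathy, D. Sampangi Raman, V. Vetrivel (2005). On the Lipschitz continuity of the solution map in semidefinite linear complementarity problems. *Mathematics of Operations Research*, 30, 462–471.

[2] S. Basu, R. Pollack, M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry* (second edition). Springer.

[3] X. Chen, H. Qi (2006). Cartesian P-property and its applications to the semidefinite linear complementarity problem. *Mathematical Programming*, 106, 177–201.

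[4] X. Chen, S. Xiang (2006). Computation of error bounds for P-matrix linear complementarity problems. *Mathematical Programming*, 106, 513–525.

[5] G.E. Coxson (1994). The P-matrix problem is co-NP-complete. *Mathematical Programming*, 64, 173–178.

[6] J.-P. Dussault, J.Ch. Gilbert (2021). Exact computation of an error bound for a generalized linear complementarity problem with unique solution. Technical report.

[7] F. Facchinei, J.-S. Pang (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer.

[8] M.S. Gowda, Y. Song (2000). On semidefinite linear complementarity problems. *Mathematical Programming*, 88, 575–587.

[9] L. Kong, L. Tunçel, N. Xiu (2009). Homogeneous cone complementarity problems and P properties. arXiv:0904.1827.

[10] B. Kummer (1991). Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization. *Journal of Optimization Theory and Applications*, 70.

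[11] J.J. Moreau (1962). Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *Comptes Rendus de l'Académie des Sciences de Paris*, 255, 238–240.

[12] T. Miltzow, R.F. Schmiermann (2021). On classifying continuous constraint satisfaction problems. *62nd IEEE Symposium on Foundations of Computer Science*.

[13] G.J. Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 341–346.

[14] J.-S. Pang, D. Sun, J. Sun (2003). Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems. *Mathematics of Operations Research*, 28, 39–63.

[15] G. Pataki, A. Touzov (2024). How do exponential size solutions arise in semidefinite programming? *SIAM Journal on Optimization*, 34.

[16] S.M. Robinson (1992). Normal maps induced by linear transformations. *Mathematics of Operations Research*, 17, 691–714.

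[17] R.T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.

[18] M. Schaefer (2013). Realizability of graphs and linkages. In J. Pach (editor), *Thirty Essays on Geometric Graph Theory*, 461–482. Springer.

[19] M. Schaefer, D. Štefankovič (2017). Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 60, 172–193.

[20] W.H. Yang, X. Yuan (2013). The GUS-property of second-order cone linear complementarity problems. *Mathematical Programming*, 141, 295–317.

[21] M. Zamani, M. Hladík (2023). Error bounds and a condition number for the absolute value equations. *Mathematical Programming*, 198, 85–113.
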